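\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\B{\mathbf{B}}
\def\M{\mathbf{M}}
\def\Q{\mathbf{Q}}
\def\om{\mathbf{\Omega}}
\def\I{\mathscr{I}}
\def\ii{\mathrm{i}}

\title[Gaussian and Gibbs measures of semi-algebraic sets]{Semidefinite bounds with a stretched-exponential rate for Gaussian and light-tailed polynomial Gibbs measures of semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Let $\om\subset\R^n$ be a finite union of basic semi-algebraic sets, possibly unbounded and with arbitrary singularities. Let $\mu$ be a probability measure with density $e^r$, where $r$ is a polynomial and $r\le C-c\|\x\|^m$ for a rational $m>1$. We add one linear equation per basic set to the Stokes hierarchy of Lasserre and Emin. We prove that at order $d$ the resulting monotone bounds are within $C\exp(-c\,d^{1-1/m})$ of $\mu(\om)$, with constants that depend on the data. For the Gaussian measure this is $C\exp(-c\sqrt d)$. If also $r\ge-C(1+\|\x\|^m)$, the exponent is exact for every bounded $\om$ of positive measure. The rate persists when the moments of $\mu$ are unknown and only a bound on their growth is given. Finally, for any $\eta>0$, a monomial change of variables yields the rate $C\exp(-c\,d^{1-\eta})$ as soon as $r\to-\infty$ at infinity, even if Carleman's condition fails.\\
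{\bf Keywords:} Gaussian measure; semi-algebraic sets; moment relaxations; convergence rates; holonomic systems\\
{\bf MSC:} 44A60 28A75 90C22 32C38

\section{Introduction}

The probability $\mu(\om)$ that a random vector falls in a semi-algebraic set $\om\subset\R^n$ can be estimated by sampling, but it is much harder to enclose between guaranteed bounds. Henrion et al.\ \cite{HLS} obtained converging bounds from a hierarchy of semidefinite programs when $\om$ is compact and basic and $\mu$ is the Lebesgue measure. Lasserre \cite{L17} treated the Gaussian measure of unbounded basic sets, and Lasserre and Emin \cite{LE} treated finite unions. The last two papers add linear moment equations that come from Stokes' theorem. They prove convergence and observe a strong acceleration, but give no rate. They also need the moments of $\mu$ to be known and to satisfy Carleman's condition.

To our knowledge, the rates published since then concern compact sets. Korda and Henrion \cite{KH} proved the bound $O(1/\log\log d)$ at order $d$ without Stokes equations. Tacchi et al.\ \cite{TLH} showed that a variant of these equations removes the Gibbs phenomenon when the boundary is smooth. Schlosser et al.\ \cite{STL} obtained rates $O(d^{-a})$ with and without them, where $a$ deteriorates with $n$. Henrion and Lasserre \cite{HL} analyse algorithms designed for quasi-homogeneous sublevel sets. In the Gaussian case, the moments of order at most $d$ alone determine the mass of a set $\{g\ge0\}$ up to roughly $d^{-1/2}$, and in general no better; see Diakonikolas and Kane \cite{DK}.

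So it is natural to ask how fast bounds of this type can converge in the setting of \cite{LE}. There the boundaries cross, the sets are unbounded, and Putinar's Positivstellensatz is not available.

\subsection*{Contribution}
We consider densities $q\,e^r$, with $q$ and $r$ polynomials. The support is $\R^n$, or more generally a basic set whose strict inequalities define a connected set. Suppose that $r\le C-c\|\x\|^m$ on the support, with $m>1$ rational. No assumption is made on the union $\om$.

$\bullet$ With one additional linear equation per basic set, the Stokes hierarchy has error at most $C\exp(-c\,d^{1-1/m})$ (Theorem \ref{main}). Without this equation the error can be at least $c\,d^{-2n}$ (Example \ref{corner}).

$\bullet$ The exponent cannot be improved in general. Let the density be $e^r$ on $\R^n$, with $r\ge-C(1+\|\x\|^m)$, and let $\om$ be bounded with positive measure. Then the error is at least $\exp(-C\,d^{1-1/m})$, whatever valid homogeneous constraints are added (Theorem \ref{lower}). In particular the exact Gaussian rate for such sets is $\exp(-\Theta(\sqrt d))$.

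$\bullet$ The moments of $\mu$ and its normalizing constant need not be known. They can be made unknowns of the semidefinite program, subject to a crude growth bound, and the rate is the same (Theorem \ref{main}).

$\bullet$ If one only assumes that $r\to-\infty$ at infinity on the support, then for each $\eta>0$ a change of variables gives the rate $C\exp(-c\,d^{1-\eta})$ (Corollary \ref{subst}). This covers the Gaussian measure, the exponential measure on $\R^n_+$, and measures that violate Carleman's condition.

The proof constructs no sum-of-squares certificate. It rests on a rigidity statement valid for every holonomic system (Theorem \ref{rigid}). The moment sequences that solve such a system form a finite-dimensional space, which contains spurious elements such as integrals over complex cycles. In our case the spurious elements have either moments that grow too fast or a Fourier transform that grows exponentially. Positivity of the moment matrix controls the Fourier transform up to frequency $d^{1-1/m}$, and this forces the spurious components to be small.

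\begin{rem}
Several ideas are borrowed. Oaku \cite{O13} describes indicator functions by specializing the annihilator of $g^s$. Tkachov \cite{Tk} uses Bernstein's equation to raise exponents before numerical integration. The combination of positivity with integration by parts is the ``bootstrap'' of physics; see e.g.\ Kazakov and Zheng \cite{KZ} and Zeng \cite{Ze}. The convergence of subspaces in Lemma \ref{gap} follows Raghunathan's proof of Oseledets' theorem \cite{Ra}.
\end{rem}

Our results are asymptotic in $d$ for fixed data, and we do not estimate the constants. They concern semidefinite bounds. We do not claim that these are faster than the Picard--Fuchs method of Lairez et al.\ \cite{LMS} for the volume of a compact set.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
We write $\R[\x]_d$ for the polynomials in $\x=(x_1,\dots,x_n)$ of degree at most $d$. Throughout, $\theta\in(0,1]$ is a rational number and $A\ge1$. The letters $C,c$ denote positive constants that may change from line to line. They depend on the fixed data, but never on the order $d$ or on the feasible point under study. We write $O(\epsilon_d)$ for a quantity bounded in absolute value by $C\exp(-c\,d^\theta)$. In proofs, $d$ is large.

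\subsection*{Moment and localizing matrix}
A sequence $\y=(y_\alpha)$ defines the linear functional $L_\y:\x^\alpha\mapsto y_\alpha$. For $\gamma\in\R[\x]$, the matrix of the quadratic form $u\mapsto L_\y(\gamma u^2)$ on $\R[\x]_d$ is denoted by $\M_d(\gamma\,\y)$, and by $\M_d(\y)$ when $\gamma=1$.

\begin{defn}
A linear functional $L$ on $\R[\x]_{2d}$ is \emph{admissible} if $L(u^2)\ge0$ for all $u\in\R[\x]_d$, and
\begin{equation}\label{tail}
L(1)\le A,\qquad L(x_k^{2j})\le(A\,j^{1-\theta})^{2j},\quad 1\le j\le d,\ 1\le k\le n.
\end{equation}
We extend $L$ by zero on monomials of degree larger than $2d$, and to complex coefficients by linearity.
\end{defn}

\subsection{Holonomic systems}
Let $D=\R\langle\x,\partial\rangle$ be the Weyl algebra. Let $P\mapsto P^*$ be the anti-automorphism with $x_k^*=x_k$ and $\partial_k^*=-\partial_k$. A left ideal $\I$ is holonomic if $D/\I$ is a holonomic module \cite{SST}.

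We call a function of one variable $t$ \emph{holonomic} in two cases. Either $t\in\N$ and it satisfies a nontrivial linear recurrence with polynomial coefficients. Or $t\in[0,\infty)$, and it is analytic and satisfies a nontrivial linear differential equation with polynomial coefficients. Each class is closed under sums and products. We use the following known results.

\smallskip
(F1) \cite{Be,K76} For $g\in\R[\x]\setminus\{0\}$ there are $P(s)\in D[s]$ and a monic polynomial $\beta$, all of whose roots are negative rationals, such that $P(s)g^{s+1}=\beta(s)g^s$.

(F2) \cite[Theorem 5.1.2]{SST} Give $x_k$ weight $1$ and $\partial_k$ weight $-1$. A holonomic ideal contains an element $\pi(\sum_kx_k\partial_k)+(\text{terms of negative weight})$, where $\pi$ is a nonzero polynomial.

(F3) \cite{SST,Li} A formal power series annihilated by a holonomic ideal is D-finite. D-finite series are closed under products, Hadamard (coefficientwise) products, and linear substitutions such as $\xi_1=\dots=\xi_n=t$. A series in one variable is D-finite if and only if its coefficient sequence is holonomic.

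(F4) The analytic $\mathscr D$-module $\mathscr O_{\C^n}[1/g]$ is regular holonomic, and this property is stable under subquotients and extensions \cite[Chapter V]{Bj}. A hyperfunction on $\R^n$ that solves a regular holonomic system is a distribution \cite{K84}. Ultradistributions of Gevrey order larger than $1$ form a subsheaf of the hyperfunctions. This inclusion is compatible with that of distributions and with analytic differential operators \cite{Ko}.

(F5) Let $H$ be a square matrix of rational functions. Consider the system $X'=HX$, or the system $X(t+1)=H(t)X(t)$ with $\det H\not\equiv0$. For large real (resp.\ integer) $t$ it has a fundamental matrix $\Phi(t)\,{\rm diag}(e^{\chi_j(t)})$ with $\|\Phi(t)^{\pm1}\|\le t^C$. Each $\chi_j$ is a complex linear combination of $t\log t$ and positive rational powers of $t$. For differential systems this follows from the Hukuhara--Turrittin theorem \cite{Wa}. For recurrences it is a weak form of the Birkhoff--Trjitzinsky theorem \cite{BT}; it also follows from the formal normal form \cite{PS} and the discrete Levinson theorem \cite{BL}.

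\subsection{A gap in the growth of holonomic quadratic forms}

\begin{lemma}\label{growth}
Let $\sigma$ be holonomic, and positive and non decreasing for large $t$. Then $\log\sigma(t)=\chi(t)+O(\log t)$, where $\chi$ is a real linear combination of $t\log t$ and positive powers of $t$.
\end{lemma}

\begin{proof}
Let $l$ be the minimal order of an equation satisfied by $\sigma$ for large $t$. Put $X(t)=(\sigma(t-l+1),\dots,\sigma(t))$ in the discrete case, and $X=(\sigma,\dots,\sigma^{(l-1)})$ in the continuous case. By (F5), $\log|X(t)|=\max_j{\rm Re}\,\chi_j(t)+O(\log t)$, the maximum being over the columns that occur in $X$. One index attains it for all large $t$. So it suffices to show that $\sigma(t)\ge t^{-C}|X(t)|$.

In the discrete case this follows from monotonicity. In the continuous case $|X'|\le t^{b}|X|$ for some $b\ge0$. Put $h=t^{-b-1}$. On $[t-h,t]$ we have $|\sigma^{(l)}|\le2t^b|X(t)|$. On this interval the Taylor polynomial of $\sigma$ at $t$, of degree $l-1$, has sup-norm at least $c\,h^{l-1}|X(t)|$. The remainder is at most $2t^{-1}h^{l-1}|X(t)|$. Monotonicity concludes the proof.
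\end{proof}

\begin{lemma}\label{gap}
Let $(S_t)$ be a non decreasing family of positive semidefinite quadratic forms on a finite-dimensional Euclidean space $V$. Assume that $S_t$ is definite for large $t$, and that its entries are holonomic functions of $t$. Then there are a subspace $V'$ and numbers $\varrho,\varepsilon\in(0,1)$ such that:

(i) $S_t(v')\le C\exp(t^\varrho)\,|v'|^2$ for all $v'\in V'$ and all $t$.

(ii) For every large integer $t$ and every $v\in V$ there is $v'\in V'$ with
\[S_{\lfloor\varepsilon t\rfloor}(v-v')\le Ce^{-ct}S_t(v).\]
\end{lemma}

\begin{proof}
We argue by induction on $\dim V$, the case $V=\{0\}$ being trivial. Let $\lambda_1(t)\ge\lambda_2(t)\ge\cdots$ be the eigenvalues of $S_t$. They are non decreasing in $t$. Their $j$th elementary symmetric function is a sum of minors, hence holonomic, and it is comparable to $\lambda_1\cdots\lambda_j$. So each $\log\lambda_j$ has the form given in Lemma \ref{growth}.

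If $\log\lambda_1=O(t^a)$ for some $a<1$, take $V'=V$. Otherwise there is a function $\varphi$, equal to $t\log t$ or to $t^a$ with $a\ge1$, such that $\log\lambda_j/\varphi\to\gamma_j\in[0,\infty)$ for all $j$, and $\gamma_1>0$. Let $\gamma$ be the least positive $\gamma_j$. Let $E_t$ be the span of the eigenvectors with $\gamma_j=0$, and $\Pi_t$ the orthogonal projection on $E_t$. For large $t$,
\begin{equation}\label{dist}
S_t(v)\ge e^{\gamma\varphi(t)/2}\,{\rm dist}(v,E_t)^2,\qquad v\in V.
\end{equation}
A unit vector $v\in E_{t+1}$ satisfies $S_t(v)\le S_{t+1}(v)\le e^{o(\varphi(t))}$. As $\dim E_t=\dim E_{t+1}$, (\ref{dist}) gives $\|\Pi_{t+1}-\Pi_t\|\le e^{-\gamma\varphi(t)/5}$. Hence, along the integers, $\Pi_t$ converges to the projection $\Pi$ on a proper subspace $E$, and $\|\Pi_t-\Pi\|\le Ce^{-\gamma\varphi(t)/5}$.

By (\ref{dist}) and $|v|^2\le CS_t(v)$, we get $|v-\Pi v|^2\le Ce^{-2\gamma\varphi(t)/5}S_t(v)$. Put $\varepsilon_1=\gamma/(10\gamma_1)$ and $t_1=\lfloor\varepsilon_1t\rfloor$. Since $\varphi(t_1)\le\varepsilon_1\varphi(t)$,
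\[S_{t_1}(v-\Pi v)\le e^{2\gamma_1\varphi(t_1)}|v-\Pi v|^2\le Ce^{-\gamma t/5}S_t(v).\]
In particular $S_{t_1}(\Pi v)\le CS_t(v)$. Apply the induction hypothesis to $E$, at the vector $\Pi v$ and the time $t_1$, and use the triangle inequality.
\end{proof}

\subsection{Band-limited test functions}
For $u=\sum u_\alpha\x^\alpha$ and $R\ge1$, put
\[\|u\|_R=\sum_\alpha|u_\alpha|\,R^{|\alpha|}\,(|\alpha|!)^{1-\theta}.\]
Let $u^{\le k}$ be the Taylor polynomial of $u$ of degree $k$. Then
\begin{gather}
\|uv\|_R\le\|u\|_{2R}\|v\|_{2R},\qquad\|u-u^{\le k}\|_R\le2^{-k}\|u\|_{2R},\label{norms}\\
\|e^{\ii\xi\cdot\x}\|_R=\sum_j\frac{(R\|\xi\|_1)^j}{(j!)^\theta}\le2\exp\big((2R\|\xi\|_1)^{1/\theta}\big).\label{expnorm}
\end{gather}
Also, for each $P\in D$ and each $R$ there is $R'$ with $\|Pu\|_R\le C\|u\|_{R'}$.

A linear functional $v$ on polynomials has the formal Fourier transform $F_v(\xi)=\sum_\alpha v(\x^\alpha)(\ii\xi)^\alpha/\alpha!$. We call $v$ \emph{continuous} if $|v(u)|\le C\|u\|_R$ for some $R$. It then extends to series of finite norm, and $F_v(\xi)=v(e^{\ii\xi\cdot\x})$ is entire. An admissible $L$ satisfies $|L(\x^\alpha)|\le\max\{L(1),\max_kL(x_k^{2j})\}$ for $|\alpha|\le2j\le2d$; see \cite[Proposition 3.6]{Lbook}. So it is continuous, with $C$ and $R$ independent of $d$ and $L$.

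Let $\mathcal B_d(\kappa)$ be the set of functions $u=\int e^{\ii\xi\cdot\x}\,d\omega(\xi)$, where $\omega$ is a complex measure on $\{\|\xi\|_\infty\le\kappa d^\theta\}$ of total variation at most $1$. For continuous $v$ one has $v(u)=\int F_v\,d\omega$.

\begin{lemma}\label{band}
Fix $P\in D$ and $\gamma\in\R[\x]$, and let $\kappa>0$ be small enough. For every admissible $L$ and every $u\in\mathcal B_d(\kappa)$:

(a) If $L\circ P$ vanishes on $\R[\x]_d$, then $|L(Pu)|\le Ce^{-cd}$.

(b) If $L(\gamma v^2)\ge0$ whenever $\deg v\le d/2$, and $u$ is real, then $L(\gamma u^2)\ge-Ce^{-cd}$.

(c) $|L(Pe^{\ii\xi\cdot\x})|\le Cd^C$ whenever $\|\xi\|_\infty\le\kappa d^\theta$.
\end{lemma}

\begin{proof}
Let $\tilde u=u^{\le\lfloor d/2\rfloor}$. By (\ref{norms}), replacing $u$ by $\tilde u$ changes each of $L(Pu)$, $L(\gamma u)$, $L(\gamma u^2)$ and $L(u\bar u)$ by at most $C2^{-d/2}(1+\|u\|_{R'})^2$, for a fixed $R'$. By (\ref{expnorm}), $\|u\|_{R'}\le2e^{d/10}$ when $\kappa$ is small. This proves (a) and (b).

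Now let $u=e^{\ii\xi\cdot\x}$, so that $u\bar u=1$. By Cauchy--Schwarz, $|L(\gamma\tilde u)|^2\le L(\gamma^2)\,L(|\tilde u|^2)\le C$. Hence $|L(\gamma u)|\le C$. Finally $Pu$ is a finite sum of terms $\xi^\alpha\gamma_\alpha(\x)u$ with fixed polynomials $\gamma_\alpha$, which proves (c).
\end{proof}

\subsection{Rigidity of truncated solutions}
For a left ideal $\I$, let $V(\I)$ be the space of linear maps $v:\R[\x]\to\R$ such that $v\circ P^*=0$ for all $P\in\I$. Call $v\in V(\I)$ \emph{tame} if it is continuous and
\begin{equation}\label{tame}
\int_{\R^n}|F_v(\xi)|^2\exp(-\|\xi\|^\varrho)\,d\xi<\infty\quad\text{for some }\varrho\in(0,1).
\end{equation}
The tame solutions form a subspace $W(\I)$.

\begin{theorem}\label{rigid}
Let $\I$ be a holonomic ideal with a finite set of generators $(G_j)$, and let $P\in D$. Then $V(\I)$ has finite dimension, and there is $\kappa>0$ with the following property. Let $L$ be admissible, put $\Lambda=L\circ P$, and assume that $\Lambda(G_j^*u)=0$ for all $j$ whenever $\deg u\le3d/2$. Then there is $w\in W(\I)$, of norm at most $C$, such that
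\[\int_{\|\xi\|_\infty\le\kappa d^\theta}|F_\Lambda-F_w|^2\,d\xi=O(\epsilon_d),\]
and $\Lambda(u)=w(u)+O(\epsilon_d)$ for each fixed polynomial $u$.
\end{theorem}

\begin{proof}
\emph{Step 1: an exact solution.} Let $\mathcal N=\sum_jG_j^*\R[\x]$, so that $V=V(\I)$ is the dual of $\R[\x]/\mathcal N$. Let $\Theta\in\I$ be given by (F2). If $u$ is homogeneous of degree $k$, then $\Theta^*u$ equals $\pi(-k-n)u$ plus terms of lower degree. So there is $k_0$ such that
\[\R[\x]_k=\R[\x]_{k_0}+\Theta^*\R[\x]_k,\qquad k\ge k_0.\]
In particular $\dim V<\infty$. An element of $\mathcal N\cap\R[\x]_d$ is the sum of an element of $\Theta^*\R[\x]_d$ and an element of the fixed finite-dimensional space $\mathcal N\cap\R[\x]_{k_0}$. It can therefore be written $\sum_jG_j^*u_j$ with $\deg u_j\le d+C$. Thus $\Lambda$ vanishes on $\mathcal N\cap\R[\x]_d$, and so it agrees on $\R[\x]_d$ with some $v\in V$.

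\emph{Step 2: a continuous solution.} The Fourier transform of any element of $V$ is annihilated by the image of $\I$ under the automorphism $x_k\mapsto-\ii\partial_{\xi_k}$, $\partial_k\mapsto-\ii\xi_k$. This image is holonomic, so the transform is D-finite.

Put $M_j=R_1^j\,\Gamma(1+(1-\theta)j)$. By Stirling's formula we can fix $R_1$ so that $|\Lambda(\x^\alpha)|\le C2^{-|\alpha|}M_{|\alpha|}$ for all $\alpha$. Since $\theta$ is rational, the sequence $M_j^{-2}$ is holonomic. Consider on $V$ the forms
\[S_t(v')=\sum_{|\alpha|\le t}v'(\x^\alpha)^2\,M_{|\alpha|}^{-2},\qquad t\in\N.\]
For $v',v''\in V$, the series $\sum_\alpha v'(\x^\alpha)v''(\x^\alpha)\xi^\alpha$ is the Hadamard product of $F_{v'}$, $F_{v''}$ and the D-finite series $\prod_k\sum_j(j!)^2(-\xi_k)^j$. Set all $\xi_k$ equal, multiply the coefficients by $M_j^{-2}$, and take partial sums. By (F3), the entries of $S_t$ are holonomic.

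We have $S_d(v)\le C$. Lemma \ref{gap} provides a fixed subspace $V_1$ and a vector $v_1\in V_1$ with $S_{\lfloor\varepsilon d\rfloor}(v-v_1)\le Ce^{-cd}$. In particular $|v_1|\le C$. By part (i) of the lemma, $|v'(\x^\alpha)|\le C|v'|\,2^{|\alpha|}M_{|\alpha|}$ for $v'\in V_1$, so the elements of $V_1$ are continuous. Treating $|\alpha|\le\varepsilon d$ and $|\alpha|>\varepsilon d$ separately, we get $|(\Lambda-v_1)(\x^\alpha)|\le Ce^{-cd}4^{|\alpha|}M_{|\alpha|}$ for all $\alpha$. So for a fixed $R_2$,
\begin{equation}\label{close}
|(\Lambda-v_1)(u)|\le Ce^{-cd}\|u\|_{R_2}.
\end{equation}

\emph{Step 3: a tame solution.} Put $\tau=\lfloor\kappa_1d^\theta\rfloor$ with $\kappa_1$ small. By (\ref{close}) and (\ref{expnorm}), $|F_\Lambda-F_{v_1}|\le Ce^{-cd}$ on $[-\tau,\tau]^n$. Consider on $V_1$ the forms
\[\tilde S_t(v')=\int_{[-t,t]^n}|F_{v'}(\xi)|^2\,d\xi,\qquad t\ge0.\]
They are definite for $t>0$, because $F_{v'}$ is entire. If $F_{v'}(\xi)F_{v''}(-\xi)=\sum c_\alpha\xi^\alpha$, the corresponding entry is $t^n\sum_\alpha c_\alpha t^{|\alpha|}\prod_k\int_{-1}^1s^{\alpha_k}ds$. It is holonomic by (F3).

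By Lemma \ref{band}(c), $\tilde S_\tau(v_1)\le Cd^C$. Lemma \ref{gap} now provides $w\in V_1$ with $\tilde S_{\lfloor\varepsilon'\tau\rfloor}(v_1-w)=O(\epsilon_d)$, for a fixed $\varepsilon'>0$. By part (i) of the lemma, $w$ is tame. Since $\tilde S_1$ is definite, $|v_1-w|=O(\epsilon_d)$. Together with (\ref{close}) this proves the theorem, with $\kappa=\varepsilon'\kappa_1/2$.
\end{proof}

\section{Main result}

\subsection*{The context}
Given finitely many nonzero polynomials $g_{ij}$ and $b_j$, let
\[\om=\bigcup_{i=1}^p\om_i,\qquad\om_i=\{\x:g_{ij}(\x)\ge0\ \ \forall j\},\qquad\B=\{\x:b_j(\x)\ge0\ \ \forall j\}.\]
We assume that $\B^\circ:=\{\x:b_j(\x)>0\ \forall j\}$ is nonempty and connected. For example $\B$ may be a box, an orthant, or $\R^n$ (no $b_j$). Let $q,r\in\R[\x]$ with $q\ge0$ on $\B$, and put
\[d\nu=1_\B\,e^{r}\,d\x,\qquad d\mu=q\,d\nu.\]
The constant term of $r$ is chosen so that $\mu$ is a probability measure. Our remaining assumption is:
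\begin{equation}\tag{T}
\text{the moments of $\nu$ satisfy (\ref{tail}) for every $d$.}
\end{equation}
If $r\le C-c\|\x\|^m$ on $\B$ with $m>1$ rational, then (T) holds with $\theta=1-1/m$ and some $A$. If $\B$ is bounded it holds with $\theta=1$.

Put $g_\B=\prod_jb_j$. Let $g$ be a nonzero common multiple of $g_\B$ and all the $g_{ij}$, for instance their product. The finitely many connected components of $\{\x\in\R^n:g(\x)\ne0\}$ are called \emph{cells}. Up to null sets, $\B$ and each $\om_i$ are unions of cells. For a cell $U\subset\B$, let $\nu_U$ be the restriction of $\nu$ to $U$.

\subsection{One more moment equation}
Put $\delta_k=\partial_k+\partial r/\partial x_k$, and $G^\dagger=e^{-r}G^*e^r$ for $G\in D$. Thus $x_k^\dagger=x_k$ and $\partial_k^\dagger=-\delta_k$. Consider the left ideals
\[J=\sum_kD\,g\partial_k,\qquad I=\{G(0):\ G(s)\in D[s],\ G(s)g^s=0\}.\]
The Stokes equations $L(\delta_k(gu))=0$ say that $L\circ G^\dagger=0$ for $G\in J$. We have $J\subset I$, because $g\partial_k-s\,\partial g/\partial x_k$ annihilates $g^s$. With $P$ and $\beta$ as in (F1), define
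\[K_N=\frac{P(0)P(1)\cdots P(N-1)}{\beta(0)\beta(1)\cdots\beta(N-1)}\circ g^N\ \in D.\]
Iterating (F1) shows that $K_N-1\in I$ for every $N\ge1$.

Fix finitely many generators $A_j(s)$ of the annihilator of $g^s$ in $D[s]$. Fix $N\ge1$ at least as large as their orders, and put $K=K_N$. This operator does not depend on $d$ or on $r$. When $g$ has rational coefficients it can be computed with Gr\"obner bases \cite{O97}. Let $K_\B$ be the operator built in the same way from $g_\B$. If $\B=\R^n$ we take $K_\B=1$.

\begin{lemma}\label{algebra}
(i) For every cell $U$, the ideal $I$ annihilates the distribution $1_U$. If $U\subset\B$, then $\int G^\dagger u\,d\nu_U=0$ for all $G\in I$ and $u\in\R[\x]$.

(ii) $IK\subset J$, and $g^{N'}(K-1)\in J$ when $N'$ is at least the order of $K$.

(iii) $D/I$ is holonomic, and the associated analytic module on $\C^n$ is regular.
\end{lemma}

\begin{proof}
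(i) Let $G(s)g^s=0$ and let $\psi$ be a test function. For large real $s$, the function $|g|^s1_U$ is differentiable up to the order of $G$ and is annihilated by $G(s)$. Hence $\int_U|g|^sG(s)^*\psi\,d\x=0$. This integral is analytic for $s>0$, so it vanishes for all $s>0$. Letting $s\downarrow0$ gives the first claim. For the second, take $\psi(\x)=u(\x)e^{r(\x)}\zeta(\x/R)$, where $\zeta$ is a cut-off equal to $1$ near $0$. Let $R\to\infty$ and use dominated convergence.

(ii) If $g$ divides a polynomial $a$, then $\partial_k\circ a\equiv\partial a/\partial x_k$ modulo $J$. By induction, for $|\alpha|\le N$ the operator $\partial^\alpha\circ g^N$ is congruent to the polynomial $\partial^\alpha(g^N)$. Therefore $A_j(N)\circ g^N\equiv A_j(N)(g^N)=0$ modulo $J$.

Now let $G(s)g^s=0$. Then $G(s)P(s)\cdots P(s+N-1)$ annihilates $g^{s+N}$, so it lies in $\sum_jD[s]A_j(s+N)$. Set $s=0$ and compose on the right with $g^N$. This gives $G(0)K\in J$.

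Next, $K-1\in I$ annihilates the constant $1$, so $K-1=\sum_{\alpha\ne0}c_\alpha(\x)\partial^\alpha$. The identity $g^{j+1}\partial_k=(g\partial_k-j\,\partial g/\partial x_k)\circ g^j$ shows by induction that $g^{|\alpha|}\partial^\alpha\in J$ for $\alpha\ne0$. The second claim follows.

(iii) Let $\mathscr L=\C[\x,1/g,s]g^s$ and $\mathscr M=(\C\otimes D[s])g^s\subset\mathscr L$. The complexification of $D/I$ is $\mathscr M/s\mathscr M$. For $h\in\mathscr L$, (F1) gives $\beta(s-1)\cdots\beta(s-k)\,h\in\mathscr M$ for some $k$. This product vanishes at $s=0$ to order at most $l=\deg\beta$. So $a(s)s^lh\in\mathscr M$ for a polynomial $a$ with $a(0)=1$.

If $s^{l+1}h\in\mathscr M$, then $s^{l+1}h\equiv a(s)s^{l+1}h\equiv0$ modulo $s\mathscr M$. Hence $\mathscr M\cap s^{l+1}\mathscr L\subset s\mathscr M$, and $\mathscr M/s\mathscr M$ is a subquotient of $\mathscr L/s^{l+1}\mathscr L$. The latter is an iterated extension of copies of the holonomic module $\C[\x,1/g]$. Analytification is exact, so (F4) applies.
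\end{proof}

\subsection{A hierarchy of semidefinite relaxations}
For $\gamma\in\R[\x]$ put $d_\gamma=\lceil(\deg\gamma)/2\rceil$. Let $d_0$ be the largest $d_\gamma$ for $\gamma$ among $g_{ij}$, $b_j$, $q$, $K^\dagger q$ and $K_\B^\dagger q$. Let $\z$ be the moment sequence of $\nu$. For $d\ge d_0$, consider
\begin{equation}\label{sdp}
\Q_d:\quad\begin{array}{rl}
\rho_d=\displaystyle\sup_{\y^1,\dots,\y^p}&\sum_iL_{\y^i}(q)\\[2pt]
\text{s.t.}&\M_d(\z-\sum_i\y^i)\succeq0,\quad\M_d(\y^i)\succeq0,\\[2pt]
&\M_{d-d_{g_{ij}}}(g_{ij}\,\y^i)\succeq0,\quad L_{\y^i}(\delta_k(g\,\x^\alpha))=0,\\[2pt]
&L_{\y^i}(K^\dagger q)=L_{\y^i}(q).
\end{array}
\end{equation}
The constraints range over all $i,j,k$, and over all $\alpha$ for which the polynomial involved has degree at most $2d$. When $\B=\R^n$, $q=1$ and $g=\prod g_{ij}$, deleting the last line gives the Stokes hierarchy of \cite{LE}.

When the moments of $\nu$ are unknown, we make $\z$ a variable of (\ref{sdp}). We require that $L_\z$ satisfy (\ref{tail}) and
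\begin{equation}\label{free}
L_\z(q)=L_\z(K_\B^\dagger q)=1,\quad L_\z(\delta_k(g_\B\,\x^\alpha))=0,\quad\M_{d-d_{b_j}}(b_j\,\z)\succeq0.
\end{equation}
Call this program $\widehat\Q_d$, and its value $\hat\rho_d$. It involves $r$ only through $\nabla r$.

\begin{theorem}\label{main}
Assume that $\B^\circ$ is connected and that (T) holds with a rational $\theta\in(0,1]$. Then:

(i) The sequences $(\rho_d)$ and $(\hat\rho_d)$ are non increasing, and
\[\mu(\om)\le\rho_d\le\hat\rho_d\le\mu(\om)+C\exp(-c\,d^\theta),\qquad d\ge d_0.\]

(ii) Both programs have optimal solutions. For each fixed $u\in\R[\x]$, every optimal solution satisfies
\[\sum_{i=1}^pL_{\y^i}(K^\dagger u)=\int_\om u\,d\nu+O(\epsilon_d).\]
\end{theorem}

Up to a null set, the complement of $\om$ is the union of the basic sets $\{-g_{1j_1}\ge0,\dots,-g_{pj_p}\ge0\}$. As in \cite{LE}, applying the theorem to this union gives non decreasing lower bounds on $\mu(\om)$, and they converge at the same rate.

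\subsection{Proof of Theorem \ref{main}}
The ideal $\I=e^rIe^{-r}$ is holonomic, since conjugation by $e^r$ preserves principal symbols. Put $W=W(\I)$, and fix one $\varrho$ for which (\ref{tame}) holds on all of $W$. Writing $\psi=\int e^{\ii\xi\cdot\x}\hat\psi(\xi)\,d\xi$, define $T_w(\psi)=\int F_w\hat\psi\,d\xi$ for $w\in W$. Then
\begin{equation}\label{Tw}
|T_w(\psi)|^2\le C|w|^2\int|\hat\psi(\xi)|^2\exp(\|\xi\|^\varrho)\,d\xi.
\end{equation}
Fix a Gevrey order in $(1,1/\varrho)$. If $\psi$ is a compactly supported function of that order, then $\hat\psi$ and its derivatives decay like $\exp(-c\|\xi\|^{\varrho'})$ with $\varrho'>\varrho$. So $T_w$ is a real ultradistribution.

\begin{lemma}\label{cells}
For $w\in W$ one has $T_w=\sum_Ua_U(w)\,1_U\,e^r$, where the sum is over the cells. The linear map $w\mapsto(a_U(w))_U$ is injective. If $U\subset\B$, then $\nu_U\in W$ and $T_{\nu_U}=1_Ue^r$.
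\end{lemma}

\begin{proof}
The function $F_w$ solves the Fourier transform of the system $\I$. Integration by parts, with a cut-off $\zeta(\xi/R)$ and $R\to\infty$, shows that $\I$ annihilates $T_w$. So $I$ annihilates $e^{-r}T_w$, which is therefore a distribution by Lemma \ref{algebra}(iii) and (F4). Since $g\partial_k\in I$, it equals a constant $a_U(w)$ on each cell $U$.

The distribution $T=e^{-r}T_w-\sum_Ua_U(w)1_U$ is annihilated by $I$ and supported in $\{g=0\}$. On any ball it has finite order, so there $g^lT=0$ for large $l$. Hence $T=K_lT=0$.

Suppose that $T_w=0$, and apply $T_w$ to the translates of a nonzero Gevrey test function $\psi$. The integrable function $F_w\hat\psi$ then has zero Fourier transform. As $\hat\psi$ is entire, $F_w=0$ and $w=0$.

Finally, $\nu_U\in V(\I)$ by Lemma \ref{algebra}(i). By (T) it is continuous, and $F_{\nu_U}$ is its ordinary Fourier transform, which is bounded.
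\end{proof}

Next we read the weights $a_U$ from a feasible point. In each cell $U$ fix a point $\x^U$ and a Gevrey cut-off $0\le\zeta_U\le1$, compactly supported in $U$ and equal to $1$ near $\x^U$. For a small fixed $\kappa>0$, put
\[\phi_U(\x)=\prod_{k=1}^n\frac{\sin(x_k-x^U_k)}{x_k-x^U_k},\qquad l=\lfloor\kappa d^\theta/2\rfloor.\]
The transform $\hat\phi_U$ is supported in $[-1,1]^n$ and has $L^1$ norm $1$. For a fixed polynomial $\gamma$, choose $l_0$ with $\gamma\phi_U^{l_0}\in L^2$, and write $\gamma\phi_U^j=(\gamma\phi_U^{l_0})\phi_U^{j-l_0}$. This shows that for $j\ge l_0$ the transform of $\gamma\phi_U^j$ is supported in $[-j,j]^n$, with bounded $L^1$ and $L^2$ norms. In particular $\gamma\phi_U^l$ and $\gamma\phi_U^{2l}$ belong to $C\,\mathcal B_d(\kappa)$.

Fix $N'$ at least as large as the orders of $K$ and $K_\B$.

\begin{lemma}\label{needle}
Let $L$ be admissible, with $L(\delta_k(gu))=0$ for all $k$ whenever $\deg u\le2d-C$. Then there is $w\in W$ such that $L(K^\dagger u)=w(u)+O(\epsilon_d)$ for each fixed polynomial $u$. Moreover, for each cell $U$ and each fixed polynomial multiple $\gamma$ of $g^{N'}$,
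\begin{equation}\label{read}
L(\gamma\,\phi_U^{2l})=a_U(w)\int\zeta_U\,\gamma\,\phi_U^{2l}\,e^r\,d\x+O(\epsilon_d).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda=L\circ K^\dagger$. For each of finitely many generators $G$ of $I$ we have $GK\in J$, by Lemma \ref{algebra}(ii). Hence $\Lambda(G^\dagger u)=L((GK)^\dagger u)=0$ whenever $\deg u\le3d/2$. Theorem \ref{rigid} provides $w$ and the first claim.

Let $\psi=\gamma\phi_U^{2l}$. By Lemma \ref{algebra}(ii), Lemma \ref{band}(a) applies to the operator $(K^\dagger-1)\circ g^{N'}$ and the function $\psi/g^{N'}$. This and Theorem \ref{rigid} give
\[L(\psi)=\Lambda(\psi)+O(\epsilon_d)=\int F_\Lambda\hat\psi\,d\xi+O(\epsilon_d)=T_w(\psi)+O(\epsilon_d).\]
By Lemma \ref{cells}, $T_w(\zeta_U\psi)$ is the main term of (\ref{read}). It remains to bound $T_w(\psi_1)$, where $\psi_1=(1-\zeta_U)\psi$.

On the support of $1-\zeta_U$ we have $|\phi_U|\le e^{-c}$, so $\|\hat\psi_1\|_2\le Ce^{-cl}$. The weight $h(\xi)=\exp(\|\xi\|^\varrho)$ is submultiplicative, so
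\[\|h\hat\psi_1\|_2\le(1+\|h\hat\zeta_U\|_1)\,\|h\hat\psi\|_2\le C\exp(Cl^\varrho).\]
By (\ref{Tw}) and Cauchy--Schwarz, $|T_w(\psi_1)|^2\le C\exp(-cl+Cl^\varrho)=O(\epsilon_d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assign each cell $U\subset\om\cap\B$ to one $\om_i$ that contains it. Let $\y^i$ be the moment sequence of the sum of the measures $\nu_U$ assigned to $\om_i$. By Lemma \ref{algebra}(i), this point is feasible for $\Q_d$, and its value is $\mu(\om)$. By the same lemma for $g_\B$, the moments of $\nu$ satisfy (\ref{free}). Hence $\mu(\om)\le\rho_d\le\hat\rho_d$. Monotonicity follows by truncating feasible points.

Now take any feasible point of $\widehat\Q_d$. Put $L_i=L_{\y^i}$ and $L_0=L_\z-\sum_{i\ge1}L_i$. The functionals $L_0,\dots,L_p$ are nonnegative on squares and sum to $L_\z$. So they are admissible, as is $L_\z$. In particular the feasible sets are compact, and optimal solutions exist.

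\emph{The reference sequence.} If $\gamma$ does not vanish on a cell $U$, the integral in (\ref{read}) has the sign of $\gamma$ on $U$. Its absolute value is at least $c\,l^{-n}$, because $\phi_U^{2l}\ge c$ within distance $1/l$ of $\x^U$. So we may divide by it without changing the form $O(\epsilon_d)$ of the error.

Apply Lemmas \ref{cells} and \ref{needle} to $L_\z$, with $g_\B$ in place of $g$, and call $w_\B$ the resulting solution. The set $\B^\circ$ is a cell of $g_\B$. On any other cell $U$ of $g_\B$, some $b_j$ is negative. Take $\gamma=g_\B^{2N'}$ and then $\gamma=b_jg_\B^{2N'}$ in (\ref{read}). By Lemma \ref{band}(b), both left-hand sides are at least $-Ce^{-cd}$. Hence $a_U(w_\B)=O(\epsilon_d)$.

The weight map is injective on a space of finite dimension. Therefore $w_\B=a\,\nu+O(\epsilon_d)$ in norm, where $a=a_{\B^\circ}(w_\B)$. Since $1=L_\z(K_\B^\dagger q)=w_\B(q)+O(\epsilon_d)$, we get $a=1+O(\epsilon_d)$.

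The solution $w_\B$ does not depend on the choice of base points and cut-offs. So we may use in (\ref{read}) those of any cell $U$ of $g$, which gives
\begin{equation}\label{ref}
L_\z(g^{2N'}\phi_U^{2l})=1_{\{U\subset\B\}}\int\zeta_U\,g^{2N'}\phi_U^{2l}\,e^r\,d\x+O(\epsilon_d).
\end{equation}

\emph{The pieces.} As $g_\B$ divides $g$, Lemma \ref{needle} applies to each of $L_0,\dots,L_p$. Call $w_0,\dots,w_p$ the resulting solutions. Taking $\gamma=g^{2N'}$, and using Lemma \ref{band}(b) and (\ref{ref}), we get
\[a_U(w_i)\ge-O(\epsilon_d),\qquad\sum_{i=0}^pa_U(w_i)=1_{\{U\subset\B\}}+O(\epsilon_d).\]
If $i\ge1$ and $U\not\subset\om_i$, then some $g_{ij}$ is negative on $U$. Taking $\gamma=g_{ij}g^{2N'}$ gives $a_U(w_i)=O(\epsilon_d)$.

Put $w=w_1+\dots+w_p$. We have shown that $a_U(w)\le1+O(\epsilon_d)$ for every cell, and that $a_U(w)=O(\epsilon_d)$ unless $U\subset\om\cap\B$. By Lemma \ref{cells}, for each fixed polynomial $u$,
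\begin{equation}\label{final}
\sum_{i=1}^pL_i(K^\dagger u)=w(u)+O(\epsilon_d)=\sum_{U\subset\om\cap\B}a_U(w)\int u\,d\nu_U+O(\epsilon_d).
\end{equation}
For $u=q$, the left-hand side is the objective value, by the last line of (\ref{sdp}). The right-hand side is at most $\mu(\om)+O(\epsilon_d)$. This proves (i).

At an optimal solution of either program, the objective value is at least $\mu(\om)$. Every cell in (\ref{final}) has $\mu(U)>0$. So each weight there equals $1+O(\epsilon_d)$, and (ii) follows.
\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{lower}
Let $\B=\R^n$, $q=1$ and $r\ge-C(1+\|\x\|^m)$ with $m>1$. Let $\om$ be bounded, with $\mu(\om)>0$. Then
\[\rho_d\ge\mu(\om)+\exp(-C\,d^{1-1/m}).\]
This remains true if one adds to $\Q_d$ any constraints on $(\y^1,\dots,\y^p)$ that are invariant under multiplication by positive scalars, provided they hold for some decomposition of $\mu|_\om$ into measures on the sets $\om_i$.
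\end{theorem}

\begin{proof}
We show that
\begin{equation}\label{remez}
\int_\om u^2\,d\mu\le\exp(C\,d^{1-1/m})\int_{\R^n\setminus\om}u^2\,d\mu,\qquad u\in\R[\x]_d.
\end{equation}
Given this, multiply a feasible decomposition of $\mu|_\om$ by $1+\exp(-C\,d^{1-1/m})$. The constraint $\M_d(\z-\sum_i\y^i)\succeq0$ holds by (\ref{remez}), and the others are homogeneous. The theorem follows.

Let $\om\subset[-a,a]^n$ with $a\ge1$. By Fubini's theorem it suffices to treat a univariate $u$ of degree at most $d$, normalized by $\int_{|t|>a}u^2e^{-2C_0|t|^m}dt=1$ for a fixed $C_0$. We must show that $M:=\max_{[-a,a]}|u|$ satisfies $\log M\le Cd^{1-1/m}$. We may assume $M\ge1$.

Let $M=|u(t_0)|$. By subharmonicity, $\log M$ is at most the mean of $\log|u|$ over the unit disc centred at $t_0$. At each non-real point, $\log|u|$ is at most the Poisson integral of its values on $\R$. So $\log M\le\int\log|u(t)|\,k(t)\,dt$, where $k$ is the averaged Poisson kernel. It is a probability density with $c\le(1+t^2)k(t)\le C$. The interval $[-a,a]$ carries mass at most $1-c$, and therefore
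\[\log M\le C\int_{|t|>a}\log^+|u(t)|\,\frac{dt}{t^2}.\]
Put $R=a\,d^{1/m}$. For $a<|t|\le R$, use $\log^+|u|\le C_0|t|^m+|u|e^{-C_0|t|^m}$. This range contributes at most $CR^{m-1}$. Next, $\int_R^{2R}u^2dt\le e^{Cd}$, so the Legendre expansion on $[R,2R]$ gives $|u(t)|\le e^{Cd}(|t|/R)^d$ for $|t|\ge R$. This range contributes at most $Cd/R$. Both contributions are $O(d^{1-1/m})$.
\end{proof}

\subsection{Heavier tails and faster rates}
The obstruction in Theorem \ref{lower} depends on the coordinates. Since Theorem \ref{main} allows any singularities and needs no moments, we are free to change them.

\begin{cor}\label{subst}
Keep the context above, but replace (T) by the assumption that $r(\x)\to-\infty$ as $\|\x\|\to\infty$ in $\B$. Let $\eta\in(0,1)$. For every large odd integer $k$, the problem obtained by substituting $x_j=t_j^k$, $j=1,\dots,n$, satisfies (T) with some rational $\theta\ge1-\eta$ and some $A$. Its relaxations give monotone upper and lower bounds within $C\exp(-c\,d^{1-\eta})$ of $\mu(\om)$.
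\end{cor}

\begin{proof}
A semi-algebraic function that tends to infinity dominates a positive power. So $r\le C-c\|\x\|^a$ on $\B$ for a rational $a>0$. The substitution is a homeomorphism, so it preserves the connectedness of $\B^\circ$. Its Jacobian is a nonnegative polynomial, which we absorb in $q$. The new exponent is at most $C-c\|\mathbf t\|^{ak}$ on the new support. Apply Theorem \ref{main} with $\theta=1-1/(ak)$.
\end{proof}

\section{Examples and discussion}

In Examples \ref{corner} to \ref{gibbs} we take $\B=\R^n$ and $q=1$.

\begin{ex}[The new equation is needed]\label{corner}
Let $g$ and $\nabla g$ vanish at a point $\x^0\in\om_1$. Suppose that $\x^0$ is a vertex of a full-dimensional parallelepiped whose interior is disjoint from $\om$. This happens for a union of two ellipsoids whose boundaries cross transversally. The Legendre expansion on the parallelepiped gives
\[u(\x^0)^2\le Cd^{2n}\int_{\R^n\setminus\om}u^2\,d\mu,\qquad u\in\R[\x]_d.\]
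The Dirac measure at $\x^0$ satisfies every Stokes equation in (\ref{sdp}). So without the last line of (\ref{sdp}), a point mass $c\,d^{-2n}$ can be added to the true solution, and the error is at least $c\,d^{-2n}$.

For instance, let $\om=\{x_1\ge0\}\cup\{x_2\ge0\}\subset\R^2$, and let $\mu$ be the standard Gaussian measure. Then $g=x_1x_2$, and the annihilator of $g^s$ is generated by the operators $x_k\partial_k-s$. We may take $K=\partial_1\partial_2\circ x_1x_2$, so that $K^\dagger1=x_1^2x_2^2$. The new equation is $y^i_{00}=y^i_{22}$. It reduces the error from at least $c\,d^{-4}$ to at most $Ce^{-c\sqrt d}$.
\end{ex}

\begin{ex}[The new equation is redundant]
Suppose that $g$ and its partial derivatives have no common complex zero, so that they generate the unit ideal. Let $L$ satisfy the Stokes equations. By Lemma \ref{algebra}(ii), $L'=L\circ(K^\dagger-1)$ satisfies them too, and it vanishes on the multiples of $g^{N'}$. If $L'$ vanishes on the multiples of $g^{j+1}$, then
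\[0=L'(\delta_k(g^{j+1}u))=(j+1)\,L'(g^ju\,\partial g/\partial x_k).\]
So it vanishes on the multiples of $g^j$. Descending to $j=0$ gives $L'(q)=0$, and only finitely many Stokes equations have been used. Hence, under (T), the unmodified hierarchy of \cite{LE} already has the rate of Theorem \ref{main} for such $g$. For the Gaussian measure of one ellipsoid its error is $\exp(-\Theta(\sqrt d))$.
\end{ex}

\begin{ex}[No a priori bound]\label{gibbs}
Let $-r$ have even degree $m\ge2$ and a positive definite leading form. Then the constraints (\ref{tail}) can be dropped from $\widehat\Q_d$ without changing the rate.

Indeed, put $h=1+\|\x\|^2$. For suitable $c$ and $C$, the homogenization of $-\x\cdot\nabla r-c\,h^{m/2}+C$ is positive definite. By Reznick \cite{Re}, the product of this polynomial with $h^j$ is a sum of squares for all $j\ge j_0$. The Stokes equations for the polynomials $x_kh^j$ then give
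\[c\,L_\z(h^{j+m/2})\le(C+n+2j)\,L_\z(h^j),\qquad j_0\le j\le d-m/2.\]
For each $\eta>0$, the polynomial $\eta h^{j_0+m/2}-h^{j_0}+C_\eta$ is a sum of squares when $C_\eta$ is large, because it is a polynomial in $\|\x\|^2$ that is nonnegative on $[0,\infty)$. Taking $\eta$ small gives $L_\z(h^{j_0})\le C$. As $L_\z(h^j)$ is non decreasing in $j$, iteration yields $L_\z(x_k^{2j})\le L_\z(h^j)\le C^jj^{2j/m}$ for $1\le j\le d$. This is (\ref{tail}) with $\theta=1-1/m$ and some $A$.
\end{ex}

\begin{ex}[Substitutions]
For the Gaussian measure, the substitution $x_j=t_j^3$ gives the rate $\exp(-c\,d^{5/6})$. For the exponential measure on $\R^n_+$ it gives $\exp(-c\,d^{2/3})$. The density proportional to $\exp(-x_1^2-(x_2-x_1^3)^2)$ violates Carleman's condition, since the $L^{2j}$ norm of $x_2$ grows like $j^{3/2}$. Corollary \ref{subst} still applies to it.
\end{ex}

\section*{Conclusion}

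For densities $q\,e^r$ with tails at most $\exp(-c\|\x\|^m)$, where $m>1$ is rational, the Stokes equations and one equation of Bernstein type give semidefinite bounds with error at most $C\exp(-c\,d^{1-1/m})$. The set may be unbounded and singular, and the moments need not be known. For densities $e^r$ on $\R^n$ whose tails have exactly this order, the exponent is attained on every bounded set of positive measure.

Three questions remain open. Our constants are not explicit, and it would be useful to bound them in terms of the degrees and heights of the data. The cost of computing $K$, and the practical effect of the new equation at small $d$, have not been studied here. Finally, we do not know whether some fixed algebraic reformulation gives the fully geometric rate $e^{-cd}$ for the Gaussian measure of every unbounded semi-algebraic set.

\begin{thebibliography}{99}
\bibitem{BL} Benzaid Z., Lutz D.A. Asymptotic representation of solutions of perturbed systems of linear difference equations, Stud. Appl. Math. {\bf 77}, 1987.
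\bibitem{Be} Bernstein I.N. The analytic continuation of generalized functions with respect to a parameter, Funct. Anal. Appl. {\bf 6}, 1972.
\bibitem{BT} Birkhoff G.D., Trjitzinsky W.J. Analytic theory of singular difference equations, Acta Math. {\bf 60}, 1933.
\bibitem{Bj} Bj\"ork J.-E. {\em Analytic $\mathscr D$-Modules and Applications}, Kluwer, 1993.
\bibitem{DK} Diakonikolas I., Kane D.M. Near-optimal independence for fooling Gaussian PTFs, {\tt arXiv:2612.47788}.
\bibitem{HL} Henrion D., Lasserre J.B. Volume of quasi-homogeneous sublevel sets: two linear algebra deterministic algorithms with convergence rates, {\tt arXiv:2607.29269}.
\bibitem{HLS} Henrion D., Lasserre J.B., Savorgnan C. Approximate volume and integration for basic semialgebraic sets, SIAM Review {\bf 51}, 2009.
\bibitem{K76} Kashiwara M. B-functions and holonomic systems, Invent. Math. {\bf 38}, 1976.
\bibitem{K84} Kashiwara M. The Riemann--Hilbert problem for holonomic systems, Publ. RIMS {\bf 20}, 1984.
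\bibitem{KZ} Kazakov V., Zheng Z. Analytic and numerical bootstrap for one-matrix model and ``unsolvable'' two-matrix model, J. High Energy Phys., 2022.
\bibitem{Ko} Komatsu H. Ultradistributions I: structure theorems and a characterization, J. Fac. Sci. Univ. Tokyo IA {\bf 20}, 1973.
\bibitem{KH} Korda M., Henrion D. Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets, Optim. Lett. {\bf 12}, 2018.
\bibitem{LMS} Lairez P., Mezzarobba M., Safey El Din M. Computing the volume of compact semi-algebraic sets, Proc. ISSAC, 2019.
\bibitem{Lbook} Lasserre J.B. {\em Moments, Positive Polynomials and Their Applications}, Imperial College Press, 2010.
\bibitem{L17} Lasserre J.B. Computing Gaussian and exponential measures of semi-algebraic sets, Adv. Appl. Math. {\bf 91}, 2017.
\bibitem{LE} Lasserre J.B., Emin Y. Lebesgue and Gaussian measure of unions of basic semi-algebraic sets, {\tt arXiv:1706.08253}.
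\bibitem{Li} Lipshitz L. The diagonal of a D-finite power series is D-finite, J. Algebra {\bf 113}, 1988; D-finite power series, J. Algebra {\bf 122}, 1989.
\bibitem{O97} Oaku T. Algorithms for the $b$-function and $D$-modules associated with a polynomial, J. Pure Appl. Algebra {\bf 117/118}, 1997.
\bibitem{O13} Oaku T. Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities, J. Symbolic Comput. {\bf 50}, 2013.
\bibitem{PS} van der Put M., Singer M.F. {\em Galois Theory of Difference Equations}, Lecture Notes in Math. 1666, Springer, 1997.
\bibitem{Ra} Raghunathan M.S. A proof of Oseledec's multiplicative ergodic theorem, Israel J. Math. {\bf 32}, 1979.
\bibitem{Re} Reznick B. Uniform denominators in Hilbert's seventeenth problem, Math. Z. {\bf 220}, 1995.
\bibitem{SST} Saito M., Sturmfels B., Takayama N. {\em Gr\"obner Deformations of Hypergeometric Differential Equations}, Springer, 2000.
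\bibitem{STL} Schlosser C., Tacchi M., Lazarev A. Convergence rates for the moment-SoS hierarchy, {\tt arXiv:2402.00436}.
\bibitem{TLH} Tacchi M., Lasserre J.B., Henrion D. Stokes, Gibbs and volume computation of semi-algebraic sets, Discrete Comput. Geom. {\bf 69}, 2023.
\bibitem{Tk} Tkachov F.V. Algebraic algorithms for multiloop calculations. The first 15 years. What's next?, Nucl. Instrum. Methods A {\bf 389}, 1997.
\bibitem{Wa} Wasow W. {\em Asymptotic Expansions for Ordinary Differential Equations}, Interscience, 1965.
\bibitem{Ze} Zeng M. Feynman integrals from positivity constraints, J. High Energy Phys., 2023.
\end{thebibliography}
\end{document}
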